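# Bin packing up to a few items

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive approximation algorithms for BIN PACKING count extra bins, and one extra bin may hold very many items. We count items instead. For MULTIPLE KNAPSACK with $n$ items, largest profit $p_{\max}$, and any number $k$ of bins of arbitrary capacities, we give a deterministic polynomial-time algorithm with additive error $O(\log^6 n)\cdot p_{\max}$. Hence all but $O(\log^6 n)$ items of a BIN PACKING instance can be packed into the optimum number of bins in polynomial time. In time $2^{(k/\epsilon)^{O(1)}}$ times a polynomial in the input length, the error can be reduced to $(1+\epsilon)p_{\max}$, which for unit profits is a single item. For two-dimensional vectors and bins of different capacities, an error of fewer than $k$ items is NP-hard for every fixed even $k$.

## 1 Introduction

We study how many items an efficient algorithm has to leave out when it may not open any additional bin. An instance $I$ of MULTIPLE KNAPSACK has $n$ items with positive integer sizes $s_i$ and profits $p_i$, and $k$ bins with integer capacities $c_b$. All numbers are encoded in binary, and $|I|$ is the length of the encoding. A *packing* assigns some of the items to bins without exceeding any capacity. We write $OPT$ for the largest profit of a packing and $p_{\max}$ for the largest profit of an item. Unit profits and equal capacities give the cardinality version of BIN PACKING, introduced by Coffman, Leung and Ting [6].

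The classical additive guarantees concern the number of bins. If $k$ equal bins suffice, then the algorithm of Karmarkar and Karp [15] uses $k+O(\log^2k)$ bins. After an improvement by Rothvoß [18], Hoberg and Rothvoss [12] reached $k+O(\log k)$. Jansen, Kratsch, Marx and Schlotter [14] obtained $k+1$ bins in time $2^{O(k\log^2k)}+O(|I|)$. They also proved that deciding whether $k$ bins suffice is W[1]-hard even for unary sizes. A recent preprint [17] shows that, for every fixed $c$, it is NP-hard to distinguish instances that fit into $k$ bins from instances that need more than $k+c$.

Measured in items, these guarantees are weak. Emptying the surplus bins of [12] loses $O((n/k)\log k)$ items, and rounding a vertex of the assignment LP loses at most $k$. The better of the two bounds can be of order $\sqrt{n\log n}$. The approximation schemes for MULTIPLE KNAPSACK [5, 13] lose $\epsilon\cdot OPT$, which can be $\epsilon np_{\max}$. We are not aware of an earlier polynomial-time algorithm that loses only $n^{o(1)}$ items, even for equal bins. Our main result makes the loss polylogarithmic.

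**Theorem 1.** *There is a deterministic polynomial-time algorithm for* MULTIPLE KNAPSACK *that finds a packing of profit at least $OPT-O(\log^6n)\cdot p_{\max}$.*

**Corollary 1.** *There is a function $\Delta(n)=O(\log^6n)$ such that all but $\Delta(n)$ items of a* BIN PACKING *instance can be packed into the optimum number of bins in polynomial time. If every size is at most a $1/\Delta(n)$ fraction of the capacity, then all items can be packed in polynomial time with one extra bin.*

To see this, apply Theorem 1 with unit profits and take the smallest $k$ for which at most $\Delta(n)$ items are left out.

By [17], the error in Theorem 1 cannot be made a constant multiple of $p_{\max}$ unless P = NP. This changes when the number of bins is a parameter.

**Theorem 2.** *For $0<\epsilon\le1$, a packing of profit at least $OPT-(1+\epsilon)p_{\max}$ can be found in time $2^{(k/\epsilon)^{O(1)}}|I|^{O(1)}$. In particular, for unit profits at least $OPT-1$ items can be packed in time $2^{k^{O(1)}}|I|^{O(1)}$.*

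So the extra bin of [14] needs to hold only one item, although our running time is larger. The loss of one item cannot be avoided: the exact problem is NP-hard for two bins [11] and W[1]-hard for unary sizes [14]. A related result of Bismuth et al. [3] solves $k$-way number partitioning for fixed $k\ge 3$ when $k-2$ items may be split.

Both theorems depend on sizes being one-dimensional.

**Theorem 3.** *Let $k$ be a fixed even number. Suppose that sizes and capacities are vectors in $\mathbb N^2$, and that the $k$ capacities may differ. Then it is NP-hard to distinguish instances in which all items can be packed from instances in which every packing leaves out at least $k$ items.*

The proof of Theorem 1 combines known tools with one new step. The known tools are sparse patterns in the manner of Eisenbrand and Shmonin [9], the connection with prefix discrepancy [8], and the gluing of items into bundles [12, 18]. They leave an error of polylogarithmically many bundles. The new step, Lemma 5, collects the free space that the rounding has scattered over the bins and uses it for the items of these bundles. We do not determine the best polynomial-time error, and we do not expect the exponent 6 to be optimal.

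## 2 Polylogarithmic error in polynomial time

In this section we prove Theorem 1. Only the $n$ largest bins are needed, so we assume $k\le n$. Let $L=\lceil\log_2(n+1)\rceil$.

We guess a largest item of an optimum packing and its bin $b_0$, by trying all pairs in which the item fits into the bin. Scale the instance so that this item has size 1. Replace it, and all larger items, by dummy items of size and profit zero. Put $c'_{b_0}=c_{b_0}-1$ and $c'_b=c_b$ for the other bins. We call the unit removed from $b_0$ the *reserve*. For the correct guess, the optimum $OPT'$ for the capacities $c'_b$ is at least $OPT-p_{\max}$.

Number the items so that $1\ge s_1\ge\dots\ge s_n\ge0$. A *content* is a vector $x\in\mathbb R^n_{\ge0}$, and its size is $s\cdot x$. We write $x[i]=x_1+\dots+x_i$ and $x[0]=0$. A content may use an item fractionally or more than once. The first lemma shows that only the prefix sums matter.

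**Lemma 1.** *Let $y\in[0,1]^n$ and $\Delta\ge0$, and let $x^b$ be a content of size at most $c_b$ for each bin $b$. Suppose that*
$$\sum_b\lfloor x^b[i]\rfloor\ge y[i]-\Delta\qquad\text{for all }i.$$
*Then a packing of profit at least $p\cdot y-\Delta p_{\max}$ can be found in polynomial time.*

*Proof.* With $s_{n+1}=0$ we have $s\cdot x=\sum_i(s_i-s_{i+1})x[i]$. Hence the integral content with prefix sums $\lfloor x^b[i]\rfloor$ also fits into bin $b$. Regard each copy of item $i$ in these contents as a slot of index $i$, and let $D_i=\sum_b\lfloor x^b[i]\rfloor$.

A set of items can be packed if, for every $i$, it has at most $D_i$ members among the first $i$ items. Indeed, its $r$-th item then fits into the $r$-th slot in order of index. These sets are the integer points of the polytope
$$\{z\in[0,1]^n: z[i]\le D_i\text{ for all }i\},$$
which is integral because its constraint matrix is an interval matrix.

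The polytope contains the vector $y'$ defined by $y'[i]=\max\{0,y[i]-\Delta\}$. This vector arises from $y$ by removing at most $\Delta$ units. Thus a vertex of maximum profit has profit at least $p\cdot y-\Delta p_{\max}$. □

### 2.1 Choosing patterns

A *pattern* for bin $b$ is an integral content $x$ with $x[n]\le n$ and $s\cdot x\le c'_b$. Writing each $x_i$ in binary splits the pattern into *bundles*. A bundle $(i,S)$ consists of $S$ copies of item $i$, where the *multiplicity* $S$ is a power of two, and its size is $Ss_i$. There are at most $L$ possible multiplicities. A pattern is *sparse* if it has at most $3L$ bundles.

**Lemma 2.** *Given prices $\pi\in\{0,\dots,n\}^n$, we can find in polynomial time a sparse pattern for bin $b$ that maximizes $\pi\cdot x$ over all patterns for $b$.*

*Proof.* For each $m\le n$ and $v\le n^2$, consider the integral contents with $x[n]=m$ and $\pi\cdot x=v$. If there are any, select the one for which $(s\cdot x,x_1,\dots,x_n)$ is lexicographically smallest. Removing one item from a selected content gives a selected content, so all of them can be computed by dynamic programming. Let $x$ have the largest price among the selected contents of size at most $c'_b$. It has maximum price among all patterns.

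Suppose that two distinct integral vectors $0\le u,u'\le x$ have the same number of items and the same price. Then $x+(u-u')$ and $x-(u-u')$ are contents with the same $m$ and $v$ as $x$. One of them precedes $x$ in our order, a contradiction. Therefore
$$\prod_i(x_i+1)\le(n+1)(n^2+1)\le2^{3L}.$$
The binary expansion of $x_i$ has at most $\log_2(x_i+1)$ ones, so $x$ is sparse. □

**Lemma 3.** *In polynomial time we can find $\bar y\in[0,1]^n$ with $p\cdot\bar y\ge OPT'$ and, for each bin $b$, a convex combination $\bar x^b$ of sparse patterns, such that $\sum_b\bar x^b[i]\ge\bar y[i]-2$ for all $i$.*

*Proof.* We use the following form of the multiplicative weights bound [1]. Let $g^1,\dots,g^R\in[-\rho,\rho]^n$ be integer vectors, where $\rho\ge1$ and $R=8\rho^2L$. Let $w^r$ be the probability vector with $w_i^r$ proportional to $(1+1/(2\rho^2))^{-(g_i^1+\dots+g_i^{r-1})}$. Then, even if $g^r$ depends on $w^r$,
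$$\frac1R\sum_r g_i^r\ge\frac1R\sum_r w^r\cdot g^r-1\qquad\text{for all }i.$$

Take $\rho=n^2$. In a round with weights $w$, set $\pi_j=\lfloor n\sum_{i\ge j}w_i\rfloor$ and compute a pattern $x^b$ for each bin by Lemma 2. By dynamic programming over the prices, compute a vector $y\in\{0,1\}^n$ of maximum profit subject to $\pi\cdot y\le\sum_b\pi\cdot x^b$. An optimum packing for the capacities $c'_b$ satisfies this constraint, so $p\cdot y\ge OPT'$.

Put $g_i=\sum_bx^b[i]-y[i]$. Then $|g_i|\le n^2$, and
$$w\cdot g\ge\frac1n\Big(\sum_b\pi\cdot x^b-\pi\cdot y-y[n]\Big)\ge-1.$$
The averages of $y$ and $x^b$ over the $R$ rounds have the required properties. All numbers involved have polynomial encoding length. □

For a multiplicity $S$, let $\tau^S_i$ be the total weight of the bundles $(i,S)$ in these $k$ convex combinations. Thus
$$\sum_S S\tau^S=\sum_b\bar x^b.\tag{1}$$
Let $\beta=6L^3$. We now choose one pattern per bin by the method of Beck and Fiala [2].

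**Lemma 4.** *In polynomial time we can choose one sparse pattern for each bin so that their total size is at least $\sum_b s\cdot\bar x^b$, and the numbers $\delta_i^S$ of chosen bundles $(i,S)$ satisfy*
$$|\delta^S[i]-\tau^S[i]|\le\beta\qquad\text{for all }S\text{ and }i.$$

*Proof.* The variables are the coefficients of the convex combinations. Introduce a row for each multiplicity $S$ and each dyadic interval $J$ of indices of length $1,2,\dots,2^{L-1}$. Its entry for a pattern is the number of bundles $(i,S)$ of that pattern with $i\in J$. Every column has sum at most $3L^2$.

Suppose that $f>0$ variables are fractional. Call a row *heavy* if its entries in the fractional columns sum to more than $6L^2$. There are fewer than $f/2$ heavy rows, and at most $f/2$ bins have a fractional variable. Hence there is a nonzero direction on the fractional variables that preserves every heavy row and the sum of the variables of each bin. Choose its sign so that the total size does not decrease, and move until another variable reaches 0 or 1. Repeat until all variables are integral.

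A row changes only after it has stopped being heavy, so it changes by at most $6L^2$ in total. Every prefix is a disjoint union of at most $L$ dyadic intervals. □

### 2.2 Refilling the bundles

An error of $\beta$ bundles of multiplicity $S$ amounts to $\beta S$ items, which is too many. We therefore empty the chosen bundles and keep only their sizes. The bundles of multiplicity $S$ are then refilled from the supply $S\tau^S$. The *slack* of a bundle is its size minus the size of its new content.

**Lemma 5.** *Fix $S$. In polynomial time we can assign contents to the chosen bundles of multiplicity $S$, and declare $O(L^5)$ of these bundles open, so that:*

1. *the contents sum to at most $S\tau^S$ in every coordinate;*
2. *every slack is nonnegative, and it is at most $S/n^2$ unless the bundle is open;*
3. *for each $i$, only $O(L^5)$ of the contents $x$ have a nonintegral value $x[i]$.*

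*Proof.* We omit the superscript $S$. Number the bundles $1,\dots,m$ so that their item indices satisfy $i_1\le\dots\le i_m$.

**Initial portions.** Lay out the supply on a line, giving item $i$ the segment $(\tau[i-1],\tau[i]]$. Let $\sigma(z)$ be the size of the item at position $z$, and put $\sigma(z)=1$ for $z\le0$. The function $\sigma$ is nonincreasing.

The bundles $t>m-2\beta$ stay empty and are declared open. From now on we consider only $t\le m-2\beta$. For these we have $t+\beta\le\tau[n]$ by Lemma 4. Bundle $t$ receives $S$ times the supply in $(t+\beta-1,t+\beta]$, which we call its *portion*. Every portion consists of exactly $S$ units.

Since $\delta[i_t-1]\le t-1$ and $\delta[i_t]\ge t$, Lemma 4 gives
$$\tau[i_t-1]\le t-1+\beta\qquad\text{and}\qquad\tau[i_t]\ge t-\beta.$$
By the first inequality, all sizes in the portion are at most $s_{i_t}$. By the second, $s_{i_t}\le\sigma(t-\beta)$. Thus the slack of bundle $t$ lies between 0 and $S\ell_t$, where
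$$\ell_t=\sigma(t-\beta)-\sigma(t+\beta)\le1.$$
Writing $\ell_t$ as a sum of $2\beta$ consecutive differences of $\sigma$ and telescoping, we get
$$\sum_{t=a}^{a'}\ell_t\le2\beta\big(\sigma(a-\beta)-\sigma(a'+\beta)\big).\tag{2}$$

**Main idea.** A bundle can pass its slack to an earlier bundle by exchanging some of its items for larger ones. We use such exchanges to merge slacks in pairs. The slacks double from round to round, but the bundles carrying them become twice as sparse on the size axis. Consequently each exchange needs only a small fraction of a portion.

**The rounds.** Put $\Lambda=2L$, $h_u=2^{u-\Lambda}$, and $K=4\beta\Lambda+2\beta+1$. Note that $K$ is odd and $h_0\le1/n^2$.

In round $u=1,\dots,\Lambda$, the *active* bundles are the survivors of the previous round together with the bundles satisfying $h_{u-1}<\ell_t\le h_u$. List them as $t_1<t_2<\cdots$.

- If $j$ is odd, then $t_j$ survives.
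- If $j$ is even and $j<K$, then $t_j$ is declared open.
- If $j$ is even and $j>K$, then $t_j$ passes all its slack to the survivor $t_{j-K}$.

Each survivor receives slack from at most one bundle per round. By induction, every active bundle has slack at most $Sh_u$ at the start of round $u$.

For an interval $J$ of bundles, let $\ell^u(J)$ be the sum of $\ell_t$ over those $t\in J$ with $\ell_t\le h_u$. We claim that the number $N_u(J)$ of bundles of $J$ active in round $u$ satisfies
$$N_u(J)\le1+\ell^u(J)/h_{u-1}.\tag{3}$$
This is clear for $u=1$. If it holds for $u$, then $J$ has at most
$$(N_u(J)+1)/2\le1+\ell^u(J)/h_u$$
survivors. Every bundle entering in round $u+1$ has $\ell_t>h_u$, so (3) follows for $u+1$.

By the same count and (2), at most $1+2\beta$ bundles survive the last round. We declare them open.

**Passing slack.** Let $t=t_j$ and $t'=t_{j-K}$ in round $u$. The interval $J=[t'+2\beta,t-1]$ contains at least $K-2\beta$ active bundles. By (2) and (3),
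$$\sigma(t'+\beta)-\sigma(t+\beta-1)\ge\frac{(K-2\beta-1)h_{u-1}}{2\beta}=\Lambda h_u.$$
All sizes in the portion of $t'$ are at least $\sigma(t'+\beta)$, and all sizes in the portion of $t$ are at most $\sigma(t+\beta-1)$. So the first portion is larger than the second by at least $S\Lambda h_u$.

The two bundles exchange a fraction $\theta$ of their initial portions, with $\theta$ chosen so that the slack of $t$ becomes zero. That slack is at most $Sh_u$, so $\theta\le1/\Lambda$. A bundle takes part in at most one exchange per round. Hence it never gives away more than its initial portion, and all contents remain nonnegative.

**Correctness.** Exchanges do not change the sum of the contents, which proves property 1. At most $4\beta+1+\Lambda K=O(L^5)$ bundles are open. Every other bundle has either passed on all its slack or has never been active. In the second case its slack is at most $Sh_0\le S/n^2$. This proves property 2.

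Finally, fix $i$ and put $t^*=\lceil\tau[i]\rceil-\beta$. The portion of a bundle $t$ has prefix sum $S$ at $i$ if $t<t^*$, and prefix sum 0 if $t>t^*$. The final content of a bundle is a convex combination of its own portion and the portions of its exchange partners. Its prefix sum can therefore be nonintegral only if the bundle is $t^*$, or takes part in an exchange with $t_{j-K}\le t^*\le t_j$. Each round has at most $K+1$ such exchanges. This gives at most $1+2\Lambda(K+1)=O(L^5)$ bundles. □

*Proof of Theorem 1.* Apply Lemma 5 to every multiplicity. By (1)'s identity for the total supply and the size bound in Lemma 4, the unused supply has size at most the total slack of all bundles.

The multiplicities of the chosen bundles sum to at most $kn\le n^2$. Hence the bundles that are not open have total slack at most 1. The unused supply can thus be distributed fractionally among the open bundles and the reserve.

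Let $x^b$ be the resulting content of bin $b$, including the reserve if $b=b_0$. It has size at most $c_b$, and $\sum_bx^b=\sum_b\bar x^b$. There are at most $L$ multiplicities, so for each $i$ only $O(L^6)$ bins have a nonintegral value $x^b[i]$. By Lemma 3,
$$\sum_b\lfloor x^b[i]\rfloor\ge\bar y[i]-O(L^6).$$
Lemma 1 now gives a packing of profit at least $OPT'-O(L^6)p_{\max}$. □

In summary, the algorithm has the following steps.

**(1)** Guess a largest packed item and keep its space as the reserve.

**(2)** Compute a fractional solution made of sparse patterns (Lemma 3).

**(3)** Choose one pattern for each bin (Lemma 4).

**(4)** Refill the bundles (Lemma 5), and put the unused supply into the open bundles and the reserve.

**(5)** Convert the contents into a packing (Lemma 1), and return the best packing over all guesses.

## 3 Error of one item in FPT time

We now prove Theorem 2, working with the original integer sizes $s_1\ge\dots\ge s_n$.

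A *guide* consists of a set $A$ of sizes and a number $h_b\ge0$ for each bin. A packing *obeys* the guide if, for every bin $b$:

- the free space in $b$ is at least $h_b$;
- every size in $b$ lies in $[\alpha,\alpha+2h_b]$ for some $\alpha\in A$.

Section 3.1 shows that a guide is enough to find a packing. Section 3.2 constructs a short list of guides, one of which is obeyed by a nearly optimal packing. We use Lenstra's theorem [16] that a mixed integer program with $d$ integer variables can be solved in time $2^{d^{O(1)}}$ times a polynomial in its length.

### 3.1 Packing from a guide

The relaxation below is similar to the slot program of Buchem et al. [4]. Here each bin has its own precision.

**Lemma 6.** *Given a guide that some packing obeys, we can find in time $2^{(k|A|)^{O(1)}}|I|^{O(1)}$ a packing whose profit is at least that of every packing obeying the guide.*

*Proof.* Cut the size axis at the points $\alpha+jh_b/(2k)$ for all $\alpha\in A$, all bins $b$, and $j=0,\dots,4k$. The *cells* are the cut points and the open intervals between them. A cell is *allowed* for $b$ if it lies in some $[\alpha,\alpha+2h_b]$. Such a cell has diameter at most $h_b/(2k)$.

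Introduce a variable $x_{ib}\ge0$ whenever $s_i$ lies in a cell allowed for $b$. Introduce also $x_{i0}\ge0$, for leaving item $i$ unpacked. Maximize the packed profit subject to
$$\sum_{b\ge0}x_{ib}=1,\qquad \sum_{i:\,s_i\in Z}x_{ib}=N_{Zb}\in\mathbb Z,\qquad \sum_i s_ix_{ib}\le c_b-h_b.$$
The second constraint is imposed for all cells $Z$ and all $b\ge0$, and the third for $b\ge1$. Every packing obeying the guide is feasible. There are $O(k^3|A|)$ integer variables. Solve the program, fix their values, and take an optimal vertex $x$ of the remaining LP.

Form a bipartite graph with an edge between $i$ and $(Z,b)$ for each fractional $x_{ib}$, where $s_i\in Z$. Ignore isolated vertices. Every degree is at least 2.

Let $\mu_C=|E(C)|-|V(C)|+1$ for each component $C$. The changes of the fractional variables that preserve the sum at every vertex form a space of dimension $\sum_C\mu_C$. If this dimension exceeded $k$, some nonzero change would preserve all $k$ loads, and $x$ would not be a vertex. Hence $\sum_C\mu_C\le k$.

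Since $\sum_{v\in C}(\deg v-2)=2\mu_C-2$, all degrees in $C$ are at most $2\mu_C$. A component involves only one cell, so it has at most one vertex belonging to bin $b$. Thus bin $b$ has at most $2k$ fractional variables.

Keep the integral variables fixed and drop the load constraints. The remaining transportation problem has an integral solution of at least the same profit. In bin $b$, this solution replaces at most $2k$ units by units from the same cells. Its load therefore grows by at most $h_b$. □

### 3.2 Finding a guide

First we share the space of one item among all bins. The argument is the moving knife of Dubins and Spanier [7].

**Lemma 7.** *There is a packing of profit at least $OPT-p_{\max}$ in which the sizes in each bin can be covered by $k+1$ closed intervals, each of length at most the free space of that bin.*

*Proof.* Start with an optimum packing. For a bin $b$ with more than $k$ items, choose items $i_0^b<\dots<i_k^b$ in it so that the smallest difference $d_b$ between consecutive chosen sizes is as large as possible. For the other bins put $d_b=0$.

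The sizes in $b$ can be covered by $k$ intervals of length $d_b$. Otherwise the greedy cover would exhibit $k+1$ sizes with all consecutive differences greater than $d_b$.

Order the bins with $d_b>0$ as $b_1,\dots,b_r$, taking as $b_t$ the remaining bin with the smallest $i_t^b$. Put $u_t=i_{t-1}^{b_t}$. For $t<r$, the choice of $b_t$ gives $u_{t+1}>i_t^{b_t}$, and hence $s_{u_t}-s_{u_{t+1}}\ge d_{b_t}$.

Remove $u_t$ from $b_t$ for every $t$, and insert $u_{t+1}$ in its place if $t<r$. Only $u_1$ becomes unpacked. Every bin $b$ gains free space at least $d_b$ and receives at most one new item, which needs one more interval. □

Guessing the intervals of Lemma 7 directly would take time $n^{\Omega(k)}$. To avoid this, we generate their positions one at a time.

The *type* of item $i$ is $\lfloor3kp_i/(\epsilon p_{\max})\rfloor$. There are $T\le3k/\epsilon+1$ types. We maintain a set of items called *anchors*, which initially contains one smallest item of each type. *Extending* an anchor $a$ by $h$ adds as an anchor a smallest item of the same type with size at least $s_a+h$, if one exists. Ties are broken by index.

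Let $H$ be the smallest power of two greater than all sizes. A *scale* is one of $1,2,4,\dots,H/2$. A scale $h$ is *relevant* for a set of anchors if $h=H/2$, or if
$$h\le c_b-\sum_a n_as_a\le(2n+14)h\tag{4}$$
for some bin $b$ and some integers $0\le n_a\le n$, one for each anchor. A relevant scale stays relevant when anchors are added.

**Lemma 8.** *For $q$ anchors there are $O(kq^2\log(2qn))$ relevant scales. They can be listed in time $2^{q^{O(1)}}|I|^{O(1)}$.*

*Proof.* For each bin and scale, (4) is an integer program in $q$ variables. This gives the running time.

Fix a bin. By Cramer's rule, any $q+2$ vectors $(1,(n_a)_a)$ have a nontrivial integer linear dependence with coefficients of absolute value at most $D=(q+1)!\,n^{q+1}$. The corresponding values $c_b-\sum_an_as_a$ satisfy the same dependence. So these values cannot all be positive with consecutive ratios greater than $(q+1)D$, since the largest value with a nonzero coefficient could not be cancelled.

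It follows that the bin does not have $q+2$ scales satisfying (4) with consecutive ratios greater than $(q+1)D(2n+14)$. As scales are powers of two, it has $O(q^2\log(2qn))$ such scales. □

**Lemma 9.** *There is a set of $O(k^7/\epsilon)$ anchors, obtained by successive extensions by relevant scales, such that some packing of profit at least $OPT-(1+\epsilon)p_{\max}$ obeys a guide of the following form: $A$ is the set of anchor sizes, and each $h_b$ is zero or a relevant scale.*

*Proof.* Start with the packing of Lemma 7 and fix its $k(k+1)$ covering intervals. The *base* of an item is the largest anchor of its type that is not larger than the item. Its *offset* is the difference between the two sizes. Adding anchors can only decrease offsets.

**The process.** Initially all bins are *unfinished*. There is one phase for each $h=H/2,H/4,\dots,1$. At the start of phase $h$, all items in unfinished bins will have offset less than $2h$. The phase has three steps.

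(a) Finish every unfinished bin $b$ with free space at least $5h$, and set $h_b=h$.

(b) Call an item *high* if it is in an unfinished bin and has offset at least $h$. If there is no high item, the phase ends. Otherwise the phase is *busy*, and we extend by $h$ every anchor that is the base of a high item.

(c) Choose one high item $i$, and let $a$ be its base before these extensions. If $a$ is unpacked or lies in a finished bin, swap the places of $i$ and $a$.

Step (b) reduces the offset of every high item below $h$. Step (c) brings only an anchor into an unfinished bin. So the invariant is maintained. After the last phase, all items in unfinished bins have offset zero, and we set $h_b=0$ for these bins.

**The final packing.** A finished bin loses less than $2h$ of its free space in each phase $h\le h_b$. It thus loses less than $4h_b$ in total and keeps at least $h_b$. All its items, including those swapped in, have offset less than $2h_b$. Hence the packing obeys the guide.

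An unfinished bin never loses free space. If it takes part in a swap in phase $h$, it gains at least $h$ and is finished by phase $h/8$, provided that phase exists. So there are at most $3k$ swaps. Each exchanges two items of the same type, and together they lose profit at most $\epsilon p_{\max}$.

**The number of anchors.** After step (a), the covering intervals of every unfinished bin have length less than $5h$. The sizes of all high items lie in these intervals. Two high items of the same type with different bases differ in size by more than $h$. Therefore a busy phase adds at most $5Tk(k+1)$ anchors.

It remains to count the busy phases without a swap. In such a phase, $i$ and $a$ both lie in unfinished bins, and $h\le s_i-s_a<2h$. Associate each of them with a covering interval of its bin that contains its size. For an item swapped in earlier, use a new interval of length zero. There are at most $k(k+1)+3k$ intervals in total.

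Suppose that the same ordered pair of intervals is used in phases $h>h'$. Both intervals have length less than $5h'$, so $h<2h'+10h'$. Each pair is thus used in at most four phases. There are $O(k^4)$ busy phases, and hence $O(Tk^6)=O(k^7/\epsilon)$ anchors.

**Relevance.** Let $\rho_b$ be $c_b$ minus the total size of the bases of the items in $b$. This number has the form used in (4). It equals the free space of $b$ plus the offsets of its items.

If $b$ contains a high item in phase $h$, then $h\le\rho_b<5h+2nh$ before the extensions. So every extension uses a relevant scale.

If $b$ is finished in phase $h<H/2$, then its free space was less than $10h$ at the start of the previous phase and has since grown by less than $4h$. Thus $5h\le\rho_b<14h+2nh$, and $h_b$ is relevant. □

*Proof of Theorem 2.* Let $q=O(k^7/\epsilon)$ be the bound from Lemma 9. Enumerate all sequences of at most $q$ extensions by relevant scales, and all choices of the numbers $h_b$ among zero and the relevant scales. By Lemma 8, the number of guides is $(q\log(2n))^{O(q)}\le2^{q^{O(1)}}n$.

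Run the algorithm of Lemma 6 on each guide, skipping those whose program is infeasible, and return the best packing. By Lemma 9 its profit is at least $OPT-(1+\epsilon)p_{\max}$. For unit profits take $\epsilon=1/2$ and use that profits are integers. □

## 4 Hardness of the vector problem

The reduction keeps several copies of an instance apart by means of non-averaging numbers, a device also used in [14].

*Proof of Theorem 3.* Given positive integers $w_1,\dots,w_{2r}$ with sum $2W$, it is NP-complete to decide whether some $r$ of them sum to $W$ [11].

**Item sizes and capacities.** For $t=1,\dots,k/2$ put $X_t=(2rW+1)(r+1)^t$, and let $M=X_{k/2}+2W+1$. For each $t$, create the $2r$ items
$$(M+X_t+w_i,\;M-X_t-w_i)$$
and two bins of capacity
$$\big(r(M+X_t)+W,\;r(M-X_t)-W\big).$$

**Correctness.** If the required subset exists, then it and its complement fill the two bins for every $t$.

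Conversely, adding the two coordinates shows that a bin holds at most $r$ items. If it holds exactly $r$, then both coordinates are tight. Consider such a bin with index $t$. Reducing its first coordinate modulo $2rW+1$ shows that the numbers $w_i$ of its items sum to $W$. Their terms $(r+1)^{t'}$ therefore sum to $r(r+1)^t$. By uniqueness of the base $r+1$ expansion, all $r$ items come from copy $t$, so they give the required subset.

Hence in a no-instance every bin holds at most $r-1$ items, and at least $k$ of the $kr$ items are left out. □
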